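# A Short Proof of the Primal-Dual Regret Bound for Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit primal-dual policy optimization in discounted constrained Markov decision processes (CMDPs). The main theorem of Jain et al. (2022) bounds the optimality gap and constraint violation of an arbitrary algorithm by its primal regret, its dual regret and the error in its action-value estimates. We prove this theorem by subtracting two inequalities that hold at every iteration. The proof needs no value-difference lemma, mixture policy, perturbation function or case distinction. It also corrects the statement: the printed error coefficient can be too small, by a factor less than two, and the violation bound lacks a positive part. A one-state CMDP shows that both corrections are necessary and that our bounds hold with equality. Finally, we recover the rates of Coin-Betting Politex under linear function approximation.

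## 1 Introduction

A CMDP (Altman, 1999) models an agent that maximizes one expected return while keeping a second above a threshold. Primal-dual algorithms solve it by letting one online learner choose the policy and another choose the Lagrange multiplier. Jain et al. (2022, Theorem 3.1) showed that any two learners with small regret will do, even if they see only estimated action-value functions. Their result extends the reduction behind Politex (Abbasi-Yadkori et al., 2019) to constrained problems. Zahavy et al. (2021) give a related decomposition over occupancy measures.

The literature offers two approaches to such bounds. The first works with *exact values*. It applies the value-difference lemma (Kakade and Langford, 2002) to the Lagrangian, replaces the iterates by one policy with the same average values, and bounds the violation of that policy through the perturbation function of the CMDP. This is the route of Jain et al. (2022); see also Ding et al. (2022, Lemma 4). Parts of it remain in use (Zaccaria et al., 2026; Zhou et al., 2026). Its last two steps can be replaced by a direct use of the saddle-point inequality, a standard device in convex programming (e.g., Yu and Neely, 2016) that Yu et al. (2026) use for average-reward CMDPs.

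The second approach works with *estimated values*. The extended value-difference lemma (Cai et al., 2020; Shani et al., 2020) telescopes an estimate along the trajectory of the comparator. Efroni et al. (2020) and Ding et al. (2021) combine this idea with optimism to analyze specific algorithms for episodic CMDPs. We borrow both the telescoping of estimates and the direct use of the saddle-point inequality, and claim neither as new.

**CONTRIBUTIONS:** *Our aim is to reduce the theorem of Jain et al. (2022) to a calculation from the definitions.*

**A Direct Proof**: In Section 3, we state the theorem for countable state and action spaces and arbitrary iterates. Its entire proof (Appendix A.1) consists of three displayed inequalities about a single iteration, and invokes no other result.

**Optimal Constants**: The theorem is false with its printed constants. Proposition 3.2 shows this, and shows that the constants produced by our proof cannot be improved.

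**Recovering the Rates**: In Sections 4 and 5, we check that the correction leaves the rates of Coin-Betting Politex intact. The proof of the main theorem does not depend on these sections.

## 2 Problem Formulation

A CMDP has countable state and action sets $\mathcal S$ and $\mathcal A$, a transition kernel $\mathcal P$, rewards $r,c:\mathcal S\times\mathcal A\to[0,1]$, a threshold $b$, an initial distribution $\rho$ and a discount factor $\gamma\in[0,1)$. We write $H:=1/(1-\gamma)$, $[x]_+:=\max\{x,0\}$ and $f(\rho):=\mathbb E_{s\sim\rho}f(s)$.

For a policy $\pi:\mathcal S\to\Delta_{\mathcal A}$, let $V_r^\pi(s)$ be the expected discounted sum of $r$ starting from $s$, and let
$$
Q_r^\pi(s,a):=r(s,a)+\gamma\,\mathbb E_{s'\sim\mathcal P(\cdot|s,a)}V_r^\pi(s'). \tag{1}
$$
Then $V_r^\pi(s)=\langle\pi(\cdot|s),Q_r^\pi(s,\cdot)\rangle$. The same definitions with $c$ give $V_c^\pi$ and $Q_c^\pi$. We fix a solution $\pi^*$ of
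$$
\max_\pi V_r^\pi(\rho)\quad\text{s.t.}\quad V_c^\pi(\rho)\ge b,
$$
and set $V^*:=V_r^{\pi^*}(\rho)$. Let $(s_k,a_k)_{k\ge0}$ be a trajectory of $\pi^*$ with $s_0\sim\rho$, and let $\nu(s):=(1-\gamma)\sum_k\gamma^k\Pr(s_k=s)$.

## 3 Primal-Dual Framework

The Lagrangian is $L(\pi,\lambda):=V_r^\pi(\rho)+\lambda\,(V_c^\pi(\rho)-b)$. A number $\lambda^*\ge0$ is an *optimal multiplier* if
$$
L(\pi,\lambda^*)\le V^*\quad\text{for all }\pi. \tag{2}
$$
Since $V^*=\min_{\lambda\ge0}L(\pi^*,\lambda)$, this says exactly that $(\pi^*,\lambda^*)$ is a saddle point, which is how Jain et al. (2022) define $\lambda^*$.

At iteration $t\in\{0,\dots,T-1\}$, an algorithm holds a policy $\pi_t$, a multiplier $\lambda_t$ and estimates $\hat Q_r^t,\hat Q_c^t$. Their error is
$$
\varepsilon_t:=\max\big\{\|\hat Q_r^t-Q_r^{\pi_t}\|_\infty,\ \|\hat Q_c^t-Q_c^{\pi_t}\|_\infty\big\}.
$$
We put $\hat Q_l^t:=\hat Q_r^t+\lambda_t\hat Q_c^t$, and $\hat V_j^t(s):=\langle\pi_t(\cdot|s),\hat Q_j^t(s,\cdot)\rangle$ for $j\in\{r,c,l\}$. The *average optimality gap* and *average constraint violation* are
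$$
\mathtt{OG}:=\frac1T\sum_t\big(V^*-V_r^{\pi_t}(\rho)\big),\qquad
\mathtt{CV}:=\frac1T\Big[\sum_t\big(b-V_c^{\pi_t}(\rho)\big)\Big]_+ .
$$
The *primal regret* $\mathcal R^p(\pi^*,T)$ and *dual regret* $\mathcal R^d(\lambda,T)$ are the sums over $t$ of
$$
\mathcal R^p_t:=\mathbb E_{s\sim\nu}\big\langle\pi^*(\cdot|s)-\pi_t(\cdot|s),\hat Q_l^t(s,\cdot)\big\rangle,\qquad
\mathcal R^d_t(\lambda):=(\lambda_t-\lambda)\big(\hat V_c^t(\rho)-b\big).
$$
The following theorem is proved in Appendix A.1.

**Theorem 3.1.** *Let $\lambda^*$ be an optimal multiplier and let $U>\lambda^*$. For any policies $\pi_t$, any multipliers $\lambda_t\in[0,U]$ and any estimates with $\frac1T\sum_t\varepsilon_t\le\tilde\varepsilon$,*
$$
\mathtt{OG}\le\frac{\mathcal R^p(\pi^*,T)+(1-\gamma)\mathcal R^d(0,T)}{(1-\gamma)T}+\tilde\varepsilon\,\kappa(0),
$$
$$
\mathtt{CV}\le\frac1{U-\lambda^*}\left[\frac{\mathcal R^p(\pi^*,T)+(1-\gamma)\mathcal R^d(U,T)}{(1-\gamma)T}+\tilde\varepsilon\,\kappa(U)\right]_+,
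$$
*where $\kappa(\lambda):=\frac{1+\gamma}{1-\gamma}(1+U)+1+\lambda$.*

Jain et al. (2022) assume $\varepsilon_t\le\tilde\varepsilon$ for every $t$, whereas we need this only on average. The conclusion printed in their arXiv version differs from ours in two places.

1. It has $g(U):=H(1+U)+U$ in place of $\kappa(0)$ and $\kappa(U)$. Their proof bounds $|\langle\pi^*(\cdot|s)-\pi_t(\cdot|s),e\rangle|$ by $\|e\|_\infty$, but this quantity can equal $2\|e\|_\infty$. Note that $\kappa(0)\le\kappa(U)=2H(1+U)<2g(U)$.
2. It has no positive part. Their proof treats $\mathcal R^d(\lambda,T)$ as increasing in $\lambda$, which fails when the estimated constraint has slack on average.

The next result (proved in Appendix A.2) shows that no other proof can avoid these changes.

**Proposition 3.2.** *For every $\gamma\in[0,1)$, $U>0$, $\tilde\varepsilon\ge0$ and $T\ge1$, there are a strictly feasible one-state CMDP and iterates with $\varepsilon_t=\tilde\varepsilon$ for which both bounds of Theorem 3.1 are equalities and $\mathtt{CV}>0$. There is also an instance with exact estimates in which the expression inside $[\,\cdot\,]_+$ is negative.*

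For example, take $\gamma=1/2$ and $U=8$, the value of $U$ that Jain et al. prescribe for this CMDP. Then $g(U)=26$, while $\kappa(0)=28$ and $\kappa(U)=36$. Hence both printed bounds fail for every $\tilde\varepsilon>0$. The printed coefficient is valid when the errors have one sign (Remark A.1).

To apply Theorem 3.1, one needs a value of $U$, bounds on the two regrets, and a bound on $\tilde\varepsilon$. We supply these in turn.

## 4 Instantiating the framework

In this section and the next, we assume that $\mathcal A$ is finite, $b\ge0$, and $\zeta:=\sup_\pi V_c^\pi(\rho)-b>0$. We clip $\hat Q_r^t$ and $\hat Q_c^t$ to $[0,H]$, which cannot increase $\varepsilon_t$. Proofs are in Appendix B.

### 4.1 Bounding the optimal multiplier

The following fact is standard (Altman, 1999; Jain et al., 2022, Lemma 4.1). We include a proof for completeness.

**Lemma 4.1.** *There is an optimal multiplier with $\lambda^*\le H/\zeta$.*

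We therefore set $U:=2H/\zeta$. This gives $U-\lambda^*\ge H/\zeta$, and $U\ge2$ because $\zeta\le H$.

### 4.2 Bounding the two regrets

For the policy, we use Algorithm 2 of Orabona and Pál (2016). Their Corollary 6 states that, given a horizon $T$ and a prior $p$ on finitely many experts, its regret against any distribution $u$ is at most $\sqrt{3T(3+\mathrm{KL}(u\|p))}$ on any sequence of reward vectors with entries in $[0,1]$.

We run one copy at each state $s$, with prior $\pi_0(\cdot|s)$ and rewards $\hat Q_l^t(s,\cdot)/(H(1+U))$. Averaging over $s\sim\nu$ and using Jensen's inequality gives
$$
\mathcal R^p(\pi^*,T)\le3H(1+U)\sqrt{T(1+K)},\qquad K:=\mathbb E_{s\sim\nu}\mathrm{KL}\big(\pi^*(\cdot|s)\,\|\,\pi_0(\cdot|s)\big). \tag{3}
$$
Jain et al. write the arguments of the divergence in the opposite order. We use the order in the cited bound.

For the multiplier, we use the bettor of Orabona and Tommasi (2017). Jain et al. do not specify how it is combined with the projection $\mathbb P_{[0,U]}$, so we use the standard reduction (Cutkosky and Orabona, 2018; Cutkosky, 2020). Given $\lambda_0\in[0,U]$, let $z_t:=(b-\hat V_c^t(\rho))/H\in[-1,1]$ and
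$$
x_t:=W_t\tanh(S_t/N_t),\qquad\lambda_t:=\mathbb P_{[0,U]}[\lambda_0+x_t],\qquad\tilde z_t:=z_t\,\mathbf 1\{z_t(\lambda_0+x_t-\lambda_t)\le0\}, \tag{4}
$$
where $S_t:=\sum_{i<t}\tilde z_i$, $N_t:=1+\sum_{i<t}|\tilde z_i|$ and $W_t:=1+\sum_{i<t}\tilde z_ix_i$.

**Lemma 4.2.** *For every $\lambda\in[0,U]$, the update (4) satisfies $(1-\gamma)\mathcal R^d(\lambda,T)\le\Psi\sqrt T$, where $\Psi:=4U\sqrt{\log((T+1)U)}+1$.*

## 5 Putting everything together

It remains to bound $\tilde\varepsilon$. We adopt the linear setting of Jain et al. (2022).

**Assumption 5.1.** A feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ is given, and $\inf_\theta\|Q_j^\pi-\langle\theta,\phi\rangle\|_\infty\le\varepsilon_{\mathrm b}$ for every $\pi$ and $j\in\{r,c\}$. We are also given a distribution $\omega$ on a coreset $\mathcal C$ of at most $d(d+1)/2$ state-action pairs, such that $G:=\mathbb E_\omega[\phi\phi^\top]$ is invertible and $\phi^\top G^{-1}\phi\le d$ everywhere.

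Such a coreset exists whenever the features form a compact set spanning $\mathbb R^d$ (Kiefer and Wolfowitz, 1960).

At iteration $t$, Coin-Betting Politex (CBP) averages the discounted returns of $m$ independent rollouts of $\pi_t$ from each pair in $\mathcal C$. It fits these averages by $\omega$-weighted least squares, and we take the clipped fits as $\hat Q_r^t$ and $\hat Q_c^t$. It then applies the updates of Section 4.2.

**Corollary 5.2.** *Under Assumption 5.1, for any $\delta\in(0,1)$, with probability at least $1-\delta$, CBP satisfies*
$$
\mathtt{OG}\le\frac{\Gamma}{(1-\gamma)\sqrt T}+\frac{2(1+U)\tilde\varepsilon}{1-\gamma},\qquad
\mathtt{CV}\le\frac{\zeta\,\Gamma}{\sqrt T}+2\zeta(1+U)\tilde\varepsilon,
$$
*where $\Gamma:=3H(1+U)\sqrt{1+K}+\Psi$ and*
$$
\tilde\varepsilon:=\varepsilon_{\mathrm b}(1+\sqrt d)+\frac{\sqrt d}{1-\gamma}\sqrt{\frac{1+\log(2d(d+1)/\delta)}{2m}}.
$$

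Compared to the corollary in Jain et al. (2022, Section 5.1.1), the factor $1+2U$ becomes $2+2U$ and the logarithm in the sampling error increases by $1$. Ignoring sampling error and suppressing $\zeta$, $K$ and logarithms, as they do, we obtain their rates:
$$
\mathtt{OG}=O\Big(\frac1{(1-\gamma)^3\sqrt T}+\frac{\varepsilon_{\mathrm b}\sqrt d}{(1-\gamma)^2}\Big),\qquad
\mathtt{CV}=O\Big(\frac1{(1-\gamma)^2\sqrt T}+\frac{\varepsilon_{\mathrm b}\sqrt d}{1-\gamma}\Big).
$$

## 6 Conclusion

Both regrets are defined through estimates, so we compared each of them with the estimated value $\hat V_l^t(\rho)$, which then cancels. The exact-value route, even when shortened by the saddle-point inequality, first proves a value-difference identity and then converts it into a statement about estimates. Here one shift of a summation index does both jobs. The resulting bound holds at each iteration, and its constants are optimal.

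---

# Supplementary material

**Organization of the Appendix.** Appendix A proves the main theorem and its sharpness. Appendix B proves the results used for CBP.

## A Main Proofs

### A.1 Proof of Theorem 3.1

Fix $t$ and $\lambda\ge0$. By the definition of $\nu$, we have $H\mathcal R_t^p=\mathbb E\sum_k\gamma^k[\hat Q_l^t(s_k,a_k)-\hat V_l^t(s_k)]$ along the trajectory of $\pi^*$. The estimates are bounded, so we may shift the index in the second term:
$$
\begin{aligned}
H\mathcal R_t^p+\hat V_l^t(\rho)&=\mathbb E\sum_{k\ge0}\gamma^k\big[\hat Q_l^t(s_k,a_k)-\gamma\hat V_l^t(s_{k+1})\big]\\
&\ge V^*+\lambda_tb-H(1+\gamma)(1+U)\,\varepsilon_t .
\end{aligned}\tag{5}
$$
For the inequality, replace the estimates by the exact values of $\pi_t$. This changes each bracket by at most $(1+\gamma)(1+U)\varepsilon_t$. By (1), the bracket then has conditional mean $(r+\lambda_tc)(s_k,a_k)$, so the expected sum becomes $V^*+\lambda_tV_c^{\pi^*}(\rho)\ge V^*+\lambda_tb$.

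By the definition of the dual regret,
$$
\begin{aligned}
\hat V_l^t(\rho)-\mathcal R_t^d(\lambda)&=\hat V_r^t(\rho)+\lambda\big(\hat V_c^t(\rho)-b\big)+\lambda_tb\\
&\le L(\pi_t,\lambda)+\lambda_tb+(1+\lambda)\,\varepsilon_t .
\end{aligned}\tag{6}
$$
Subtract (6) from (5), and then use $V^*\ge L(\pi_t,\lambda^*)$ from (2):
$$
H\mathcal R_t^p+\mathcal R_t^d(\lambda)+\kappa(\lambda)\,\varepsilon_t\ \ge\ V^*-L(\pi_t,\lambda)\ \ge\ (\lambda-\lambda^*)\big(b-V_c^{\pi_t}(\rho)\big). \tag{7}
$$
Average over $t$. At $\lambda=0$, the middle term averages to $\mathtt{OG}$, which proves the first bound. At $\lambda=U$, dividing the outer terms by $U-\lambda^*$ and taking positive parts proves the second. ∎

**Remark A.1.** If both estimates lie above the exact values everywhere, the factor $1+\gamma$ in (5) improves to $\gamma$. If both lie below, it improves to $1$ and the error term in (6) can be dropped. In either case, $\kappa(0)$ and $\kappa(U)$ can be replaced by $H(1+U)\le g(U)$.

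### A.2 Proof of Proposition 3.2

Fix $\ell\in(0,1]$ with $\ell<U$. Take one state, the threshold $b=H/2$, and three actions:

| action | $r$ | $c$ | $r+\ell\,(c-1/2)$ |
|---|---|---|---|
| 1 | $1/2$ | $1/2$ | $1/2$ |
| 2 | $1/2+\ell/4$ | $1/4$ | $1/2$ |
| 3 | $0$ | $3/4$ | $\ell/4$ |

The last column shows that $L(\pi,\ell)\le H/2$ for all $\pi$. Action 1 is feasible and has reward value $H/2$. It is therefore optimal, and $\lambda^*=\ell$ satisfies (2). It is the only optimal policy, since optimality excludes action 3 and feasibility then excludes action 2. Also $\zeta=H/4$, so $2H/\zeta=8$.

Let every $\pi_t$ play action 2, with $\lambda_t=U$. Then $\mathtt{OG}=-H\ell/4$ and $\mathtt{CV}=H/4$. Form both estimates from the exact action values by subtracting $\tilde\varepsilon$ at action 1 and adding $\tilde\varepsilon$ at action 2. With one state, differences of exact action values are differences of rewards, so
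$$
\mathcal R_t^p=\frac{U-\ell}4-2(1+U)\tilde\varepsilon,\qquad\mathcal R_t^d(\lambda)=(U-\lambda)\Big(\tilde\varepsilon-\frac H4\Big).
$$
Since $\kappa(\lambda)=2H(1+U)-(U-\lambda)$, the left side of (7) equals $H(\lambda-\ell)/4$. This is $\mathtt{OG}$ at $\lambda=0$ and $(U-\lambda^*)\,\mathtt{CV}$ at $\lambda=U$.

For the last claim, take $U=8$, exact estimates and $\lambda_t=0$, and let every $\pi_t$ play action 3. Then $H\mathcal R_t^p+\mathcal R_t^d(U)=H/2-2H<0$, while $\mathtt{CV}=0$. ∎

## B Proofs for Sections 4 and 5

### B.1 Proof of Lemma 4.1

Put $x_\pi:=V_c^\pi(\rho)-b$ and $y_\pi:=V^*-V_r^\pi(\rho)$. We first recall why the set of pairs $(x_\pi,y_\pi)$ is convex. Both coordinates are affine in the unnormalized discounted occupancy measure $\mu$ of $\pi$, which satisfies
$$
\sum_a\mu(s,a)=\rho(s)+\gamma\sum_{s',a'}\mu(s',a')\,\mathcal P(s|s',a').
$$
A convex combination $\mu$ of occupancy measures also satisfies this equation. Its state marginal is thus the unique fixed point of the $\ell_1$-contraction $f\mapsto\rho+\gamma f\mathcal P_\pi$, where $\mathcal P_\pi$ is the state transition kernel of the policy $\pi(a|s)\propto\mu(s,a)$ (chosen arbitrarily at states of mass zero). Hence $\mu$ is the occupancy measure of that policy.

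Let $\lambda^*:=\inf\{y_\pi/x_\pi:x_\pi>0\}$. Feasible policies have $0\le y_\pi\le H$, so $0\le\lambda^*\le H/\zeta$. Condition (2) reads $y_\pi\ge\lambda^*x_\pi$, which is immediate when $x_\pi\ge0$.

If $x_\pi<0<x_{\pi'}$, the segment between the two pairs meets $\{x=0\}$ at the pair of a feasible policy, where $y\ge0$. This gives $y_\pi/x_\pi\le y_{\pi'}/x_{\pi'}$. Taking the infimum over $\pi'$ and multiplying by $x_\pi<0$ yields $y_\pi\ge\lambda^*x_\pi$. ∎

### B.2 Proof of Lemma 4.2

We have $(1-\gamma)\mathcal R_t^d(\lambda)=z_t(\lambda-\lambda_t)\le\tilde z_t(\lambda-\lambda_0-x_t)$. If the indicator in (4) equals one, this is its defining condition. Otherwise $\lambda_t$ is an endpoint of $[0,U]$ and $z_t$ points outward, so $z_t(\lambda-\lambda_t)\le0$. Summing over $t$,
$$
(1-\gamma)\mathcal R^d(\lambda,T)\le1+U|S_T|-W_T. \tag{8}
$$

We bound the wealth $W_T$ by a potential argument in the style of Orabona and Tommasi (2017). Write $z=\tilde z_t$ and $y=S_t/N_t\in(-1,1)$, so that $W_{t+1}=W_t(1+z\tanh y)>0$. Using concavity of the logarithm, $1\pm\tanh y=e^{\pm y}/\cosh y$ and $\log\cosh y\le y^2/2$,
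$$
\log\frac{W_{t+1}}{W_t}\ge zy-\frac{|z|y^2}2=\frac{S_{t+1}^2}{2N_{t+1}}-\frac{S_t^2}{2N_t}-\frac{(z-|z|y)^2}{2N_{t+1}}.
$$
The last fraction is at most $2|z|/N_{t+1}\le2\log(N_{t+1}/N_t)$. Summing and using $N_T\le T+1$ gives
$$
W_T\ge(T+1)^{-2}\exp\Big(\frac{S_T^2}{2(T+1)}\Big).
$$
If $W_T\ge U|S_T|$, the right side of (8) is at most $1$. Otherwise $W_T<U(T+1)$, and so
$$
S_T^2\le2(T+1)\log\big(U(T+1)^3\big)\le12\,T\log\big((T+1)U\big).
$$
In both cases, the right side of (8) is at most $\Psi\sqrt T$. ∎

### B.3 Proof of Corollary 5.2

Let $\xi_t$ be the largest error among the $2|\mathcal C|$ rollout averages at iteration $t$. We use the extrapolation argument of Lattimore et al. (2020). Fix $j\in\{r,c\}$ and $\eta>\varepsilon_{\mathrm b}$, choose $\theta$ with $\|Q_j^{\pi_t}-\langle\theta,\phi\rangle\|_\infty\le\eta$, and let $\hat\theta$ be the least-squares solution.

Least squares is an orthogonal projection in $L^2(\omega)$, so $\|\hat\theta-\theta\|_G\le\eta+\xi_t$. By Cauchy–Schwarz, $|\langle\hat\theta-\theta,\phi\rangle|\le\sqrt d\,(\eta+\xi_t)$ everywhere. Letting $\eta\downarrow\varepsilon_{\mathrm b}$ gives
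$$
\varepsilon_t\le\varepsilon_{\mathrm b}(1+\sqrt d)+\sqrt d\,\xi_t .
$$

Put $Y_t:=2m\xi_t^2/H^2$ and $\alpha:=\log(2d(d+1)/\delta)$. Hoeffding's inequality, applied conditionally on $\pi_t$, and a union bound give $\Pr(Y_t>y)\le2d(d+1)e^{-y}$. Integrating over $y\ge\alpha$ gives $\mathbb E[Y_t-\alpha]_+\le\delta$.

By Markov's inequality, with probability at least $1-\delta$ we have $\frac1T\sum_t[Y_t-\alpha]_+\le1$, and hence $\frac1T\sum_tY_t\le\alpha+1$. On this event, Jensen's inequality gives $\frac1T\sum_t\xi_t\le H\sqrt{(\alpha+1)/(2m)}$, so $\frac1T\sum_t\varepsilon_t\le\tilde\varepsilon$.

By (3) and Lemma 4.2, $\mathcal R^p(\pi^*,T)+(1-\gamma)\mathcal R^d(\lambda,T)\le\Gamma\sqrt T$ for $\lambda\in\{0,U\}$. Theorem 3.1, with $\kappa(0)\le\kappa(U)=2H(1+U)$ and $U-\lambda^*\ge H/\zeta$, now gives both bounds. ∎
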